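\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}

\def\E{{\rm E}}
\def\dd{\,{\rm d}}
\def\R{\mathbb{R}}
\def\KL{\widehat{KL}}
\def\En{{\cal E}}

\newenvironment{proof}{\par\noindent{\bf Proof}}{\par\medskip}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}

\begin{document}

\title{How negative can the kernel estimators of the mutual information and the Kullback-Leibler divergence be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kernel estimators of the mutual information and the Kullback-Leibler divergence, from a simple random or a ranked set sample, can be negative. For the Gaussian kernel we find how negative. For every sample size $n$ and dimension $p$, one explicit formula gives the least value of the divergence estimator to within one nat, and that of the mutual information estimator up to a term of lower order. The two extreme regimes are solved more precisely. In high dimension the least values are exactly $\log 2-\frac{n+1}{2n}\log(n+1)$ for the divergence and $-\frac12\log n+\log 8+o(1)$ for the mutual information. For unrestricted $n$ and $p=p_1+p_2$ they are $-\frac p2\log\frac43+\frac12\log\frac{16}{15}+o(1)$ and $-\frac p2\log\frac43+\log(p_1p_2)+O(1)$. Under independence and with a fixed bandwidth, the mutual information estimate is negative with probability tending to $1/2$. A nonnegative modification is given.
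\end{abstract}

\section{Introduction}

Ranked set sampling (RSS), due to McIntyre (1952), uses a cheap ranking of units to decide which of them will be measured. In the multistage version of Al-Saleh and Al-Omari (2002), sets of size $k$ are ranked in $r$ stages, and $m$ cycles give $n=mk$ independent measurements. The average of their distributions is the population distribution. Hence estimators built from the empirical distribution carry over from simple random sampling with the same formula.

One such estimator is the resubstitution estimator of the entropy, studied by Ahmad and Lin (1976) and Joe (1989). Moon et al. (1995) used kernel density estimates for the mutual information. Amini and Mahdizadeh (2015) adapted Joe's estimator to RSS. From it they obtained an estimator $\hat I$ of the mutual information, a standardized dependence measure $\hat{\cal I}=1-e^{-2\hat I}$, and an estimator $\KL$ of the Kullback-Leibler divergence, whose properties they left open.

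In their Section 3.1 they state that $\hat I\ge0$ when a product kernel and a common bandwidth are used. This would be so if the logarithm of the ratio of the density estimates were integrated against the joint density estimate. It is integrated against the empirical distribution, however, and four points in the plane give a counterexample (see Section 4). We therefore ask what the true lower limits of $\hat I$ and $\KL$ are.

Two lines of work are close to this question. The first concerns the covering lemmas of kernel regression (Devroye and Wagner, 1980; Devroye and Krzy\.zak, 1989). Together with Jensen's inequality they give some lower bound depending only on the kernel and the dimension. Aldaz (2018) identified the best covering constant for the indicator of a ball as a kissing number.

The second concerns the similarity-sensitive entropy of Leinster and Cobbold (2012), which at an empirical distribution is the resubstitution estimator up to a constant. Leinster and Meckes (2016) found its maximum. Gallego-Posada et al. (2020) defined the associated mutual information and conjectured a sufficient condition for concavity of the entropy. Bavaud (2022) and Miller (2026) gave finite similarity matrices for which concavity fails, so that the information gain can be negative; Miller's example disproves the conjecture. As far as we know, the size of the negative values has not been determined in either literature.

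In this paper we determine it for the Gaussian kernel, for all sample sizes and dimensions. The two estimators have the same least value to first order and differ at the next order. In high dimension the difference tends to $\log 4$, whereas for unrestricted sample size it is $\log(p_1p_2)+O(1)$, where $p_1$ and $p_2$ are the dimensions of the two variables.

The paper is organized as follows. Section 2 states the bounds and shows that changing the kernel does not remove the negative values. Section 3 gives their limiting probability in RSS and a nonnegative estimator. Section 4 contains numerical examples. The proofs are in the Appendix.

\section{The least values of the estimators}

Let $\mu$ be the empirical distribution of $n$ points of $\R^p=\R^{p_1}\times\R^{p_2}$, ties being allowed, and let $\mu_1,\mu_2$ be its marginals. Except in Section 2.4, the kernel is Gaussian. Normalizing constants cancel in both estimators, so after rescaling the data we may take $K(x)=e^{-|x|^2/2}$ in every dimension. For a finite measure $\rho$, write
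\[
K\rho(x)=\int K(x-y)\dd\rho(y),\qquad \En(\rho)=\int K\rho\dd\rho ,
\]
and put $H(\mu)=-\int\log K\mu\dd\mu$. When no observation is trimmed, the estimators of Amini and Mahdizadeh (2015) are
\[
\KL(\mu,\nu)=\int\log\frac{K\mu}{K\nu}\dd\mu,\qquad
\hat I(\mu)=H(\mu_1)+H(\mu_2)-H(\mu),
\]
where $\nu$ is the empirical distribution of a second sample. Define
\[
D(n,p)=-\inf_{\mu,\nu}\KL(\mu,\nu),\qquad J(n;p_1,p_2)=-\inf_\mu\hat I(\mu).
\]
Here $\mu$ ranges over samples of size $n$, and $\nu$ over all finitely supported probability measures. Our examples for $D$ use $\nu=\delta_0$, so the results hold for any size of the second sample. Since $\hat I(\mu)=\KL(\mu,\mu_1\otimes\mu_2)$, we have $0\le J\le D$.

We write $n=\infty$ for the supremum over $n$. By continuity in the weights, this amounts to allowing every finitely supported $\mu$.

\begin{remark}
The upper bounds on $D$ and $J$ are deterministic. They hold under any design, and also for a data-driven bandwidth shared by the density estimates. Conversely, fix the bandwidth, let the population density be positive, and rank by one coordinate. The ranked set sample then has a positive joint density, so $-J$ is the essential infimum of $\hat I$ for every $k$ and $r$.
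\end{remark}

\subsection{Bounds for every sample size and dimension}

For $0<\beta\le2$, let
\[
\ell(\beta)=-\tfrac12\log(\beta-\beta^2/4),\qquad \ell_1=\ell(1)=\tfrac12\log\tfrac43,\qquad \Lambda=e^{p\ell_1}.
\]
The function $\ell$ is decreasing, $\ell'(1)=-1/3$ and $\ell(2)=0$. Put
\[
G(n,p)=\min_{1\le\beta\le2}\frac{(\beta-1)\log n+p\,\ell(\beta)}{\beta}\ \le\ \min\left\{\tfrac12\log n,\ p\ell_1\right\}.
\]

Call a measure $w$ \emph{admissible} if $\dd w=\dd\rho/K\rho$ for a finitely supported positive measure $\rho$. Every atom of such a $w$ has mass at most one. The following elementary lemma is Schur's test and two of its consequences. It is close to the duality formulas of Mensch et al. (2019), and we claim no novelty for it.

\begin{lemma}\label{l1}
Let $w$ be admissible. Then
\begin{description}
\item (i) $\iint K(x-y)f(x)g(y)\dd w(x)\dd w(y)\le(\int f^2\dd w\int g^2\dd w)^{1/2}$ for all $f,g$;
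\item (ii) $\int(K\nu)^2\dd w\le\En(\nu)$ for every finite positive measure $\nu$;
\item (iii) $\int K(x-y)^\beta\dd w(x)\le e^{p\ell(\beta)}$ for all $y$ and $0<\beta\le2$.
\end{description}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}\label{t1}
For all $n$ and $p$, with $G=G(n,p)$,
\begin{description}
\item (i) $G-1\le D(n,p)\le G$;
\item (ii) $G-2\log(1+G)-4\le J(n;p_1,p_2)\le G$ whenever $p_1+p_2=p$.
\end{description}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Thus both least values are $-(1+o(1))G(n,p)$, however $n$ and $p$ tend to infinity. The next two theorems show that each end of the interval in (ii) is reached up to an additive constant.

\subsection{High dimension}

For $n\ge2$, let
\[
c_n=\frac{n+1}{2n}\log(n+1)-\log2 .
\]

\begin{theorem}\label{t2}
\begin{description}
\item (i) $D(n,p)\le c_n$ for all $p$. Equality holds for $p\ge n-1$. It is attained when the first sample is a regular simplex of suitable size and the second lies at its centre.
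\item (ii) As $n\to\infty$, uniformly in $p_1$ and $p_2$,
\[
J(n;p_1,p_2)\le\tfrac12\log n-\log8+o(1),
\]
and equality holds when $\min(p_1,p_2)\ge n/2$.
\end{description}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

In particular $\hat{\cal I}$, which estimates a number between $0$ and $1$, has infimum $-(1+o(1))n/64$ in high dimension.

\subsection{Unrestricted sample size}

By Lemma \ref{l1}(iii), one integration of $K$ against an admissible measure gives at most $\Lambda$. The next lemma says that two successive integrations cannot both come close to this bound. This matters for $\hat I$, where the reference measure $\mu_1\otimes\mu_2$ is formed from the sample itself.

\begin{lemma}\label{l2}
There is an absolute constant $\eta>0$ such that, for every $p$, every admissible $w$ on $\R^p$ and every $z$,
\[
\iint K(x-y)K(y-z)\dd w(x)\dd w(y)\le\Lambda^2e^{-2\eta p}.
\]
\end{lemma}
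\begin{proof}
See the Appendix.
\end{proof}

For $\KL$ we must show that a nearly extremal sample concentrates near one sphere. Let
\[
M(x,y)=\frac{\Lambda K(x-y)}{\sqrt{K(x)K(y)}},\qquad M(\alpha,\alpha')=\iint M(x,y)\dd\alpha(x)\dd\alpha'(y).
\]
The proof of the next lemma perturbs F\"ollmer's drift and uses semi-log-convexity, an idea of Eldan and Lee (2018).

\begin{lemma}\label{l3}
Let $\alpha,\alpha'$ be finitely supported probability measures on $\R^p$ with $M(\alpha,\alpha)\le e^d$ and $M(\alpha',\alpha')\le e^d$. Then $M(\alpha,\alpha')\ge e^{-17d}$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

We also use the symmetric scaling of Sinkhorn (1964). On positive functions $h$ on the support of $\mu$, the function $\En(h\mu)-2\int\log h\dd\mu$ is strictly convex and has compact sublevel sets. Its unique critical point $h=1/\psi$ gives the unique positive solution of
\begin{equation}\label{sink}
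\psi=K(\mu/\psi).
\end{equation}
It follows that $\En(\mu/\psi)=1$ and that $\mu/\psi^2$ is admissible. Put
\[
\tilde H(\mu)=-2\int\log\psi\dd\mu .
\]
Up to normalization, this is the Sinkhorn entropy of Feydy et al. (2019).

\begin{theorem}\label{t3}
\begin{description}
\item (i) As $p\to\infty$,
\[
D(\infty,p)=\frac p2\log\frac43-\frac12\log\frac{16}{15}+o(1).
\]
\item (ii) There is an absolute constant $C$ such that, for all $p_1,p_2\ge1$,
\[
-3\le J(\infty;p_1,p_2)-\frac{p_1+p_2}2\log\frac43+\log(p_1p_2)\le C .
\]
\end{description}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

We have not determined whether the bounded term in (ii) has a limit.

\begin{remark}\label{r2}
The proof also measures the failure of concavity of the similarity-sensitive entropy for the Gaussian kernel. Over finite mixtures of finitely supported distributions on $\R^p$,
\[
\sup\Big\{\sum_a\lambda_aH(\alpha_a)-H\Big(\sum_a\lambda_a\alpha_a\Big)\Big\}=\frac p2\log\frac43-\log p+O(1).
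\]
\end{remark}

\subsection{Choosing the kernel}

Negative values are not peculiar to the Gaussian kernel. The next result covers every continuous, even probability density that is positive at zero.

\begin{theorem}\label{t4}
Let $K(x)=\prod_jk_0(x_j)/k_0(0)$, where $k_0\ge0$ is even, $k_0(0)>0$, and $k_0$ takes some value other than $0$ and $k_0(0)$. There is $c>0$ such that, for all $p_1,p_2\ge1$, some sample has $\hat I\le-c\min(p_1,p_2)$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\section{Applications}

We now consider how often a negative estimate occurs in RSS, and how it can be avoided.

\subsection{Application to independent variables}

For a compactly supported distribution $P$, let
\[
T_P(y)=\int\frac{K(x-y)}{KP(x)}\dd P(x),
\]
so that $\int T_P\dd P=1$. This is the first term of the function ${\cal A}$ in Theorem 1 of Amini and Mahdizadeh (2015). We use the expansion on which that theorem and Joe (1989) are based.

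\begin{theorem}\label{t5}
Let $X^{(1)}$ and $X^{(2)}$ be independent, with absolutely continuous and compactly supported distributions $P_1$ and $P_2$. Take a balanced $r$-stage ranked set sample, ranked by a coordinate of $X^{(1)}$, and keep the bandwidth fixed. Then, as $m\to\infty$,
\[
\sqrt n\,\hat I\stackrel{d}{\longrightarrow}N(0,\sigma_1^2\sigma_2^2),\qquad \sigma_j^2={\rm Var}\,T_{P_j}(X^{(j)})>0 .
\]
In particular, ${\rm P}(\hat I<0)\to1/2$ for every $k$ and $r$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The case $k=1$ is simple random sampling. The theorem makes no claim about bandwidths that tend to zero.

\subsection{Application to nonnegative estimation}

The scaling \eqref{sink} leads to the estimator
\[
\tilde I(\mu)=\tilde H(\mu_1)+\tilde H(\mu_2)-\tilde H(\mu).
\]
It uses the same three kernel matrices as $\hat I$, scaled to be doubly stochastic instead of row stochastic.

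\begin{theorem}\label{t6}
For every sample, $\tilde I(\mu)\ge0$, with equality if and only if $\mu=\mu_1\otimes\mu_2$. Moreover, $|\tilde I-\hat I|\le\frac p2\log\frac43$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Hence $1-e^{-2\tilde I}$ always lies in $[0,1)$. We do not study the mean square error of $\tilde I$ here.

\section{Numerical studies}

The numbers in this section are evaluations of explicit formulas. Take first the four points $(\pm t,0)$, $(0,\pm t)$, and put $u=e^{-t^2/2}$. Then
\[
\hat I=\log\frac{2(1+u^2)^2}{(1+u)(1+2u+u^4)},
\]
which equals $\log(1014/1025)<0$ at $u=2/3$. On the other hand, Theorem \ref{t1} gives $\hat I\ge-\log(4/3)$ and $\hat{\cal I}\ge-7/9$ for every bivariate sample.

For $n=15$, $30$ and $45$, the sample sizes used by Amini and Mahdizadeh (2015), the least value of $\KL$ over all dimensions is $-0.786$, $-1.081$ and $-1.264$. For $n=30$, the sample in the proof of Theorem \ref{t2}(ii) has $\hat I=-0.23$ and $\hat{\cal I}=-0.60$.

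Table \ref{tab} compares the lower bound $d_p$ of \eqref{dp}, which comes from spheres, with the upper bound $p\ell_1$. By Theorem \ref{t3}(i) and its proof, the lower bound is asymptotically exact and the gap tends to $0.032$.

\begin{table}[h]
\centering
\caption{Bounds on $D(\infty,p)$, rounded outwards.}\label{tab}
\begin{tabular}{c | c c c c}
\hline\hline
$p$ & 1 & 2 & 3 & 4\\
\hline
$d_p$ & 0.130 & 0.268 & 0.408 & 0.550\\
$p\ell_1$ & 0.144 & 0.288 & 0.432 & 0.576\\
\hline\hline
\end{tabular}
\end{table}

\section*{Appendix}

Throughout, we write
\[
F(\mu)=-\KL(\mu,\delta_0)=\int\log\frac{K}{K\mu}\dd\mu,\qquad \Phi(\kappa)=\log\E e^{\kappa U},
\]
where $U$ is one coordinate of a uniform point on the unit sphere of $\R^p$.

\bigskip
\noindent{\bf Proof of Lemma \ref{l1}}
For (i), apply the Cauchy-Schwarz inequality to $f(x)/K\rho(x)$ and $g(y)/K\rho(y)$ under the measure $K(x-y)\dd\rho(x)\dd\rho(y)$.

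For (ii), let $f=K\nu$. Positive definiteness of $K$ and part (i) give
\[
\int f^2\dd w=\int K(fw)\dd\nu\le\En(\nu)^{1/2}\En(fw)^{1/2}\le\En(\nu)^{1/2}\Big(\int f^2\dd w\Big)^{1/2}.
\]

For (iii), take $\nu=N(y,sI)$ with $s=2/\beta-1$. Then $(K\nu(x))^2=(1+s)^{-p}K(x-y)^\beta$ and $\En(\nu)=(1+2s)^{-p/2}$. The claim follows from (ii), because $(1+2s)/(1+s)^2=\beta-\beta^2/4$.
\hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{t1}}
\emph{Upper bounds.} Let $w=\mu/K\mu$, whose total mass is at most $n$. By Jensen's inequality,
\begin{equation}\label{jen}
-\KL(\mu,\nu)\le\log\int K\nu\dd w\le\log\sup_yKw(y).
\end{equation}
For $1\le\beta\le2$, H\"older's inequality and Lemma \ref{l1}(iii) give $Kw\le n^{1-1/\beta}e^{p\ell(\beta)/\beta}$. Thus $J\le D\le G$.

\emph{Lower bound in (i).} Let $\mu$ consist of $n$ independent uniform points on the sphere $|x|^2=\kappa$. By Jensen's inequality,
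\begin{equation}\label{rand}
\E F(\mu)\ge-\kappa/2-\log\big(n^{-1}+e^{\Phi(\kappa)-\kappa}\big).
\end{equation}
Suppose that $q=p-1\ge1$, and write $\kappa=qt/(1-t^2)$ with $0\le t<1$. Let $\E_\kappa$ denote expectation under the density proportional to $e^{\kappa u}(1-u^2)^{q/2-1}$ on $(-1,1)$, so that $\Phi'(\kappa)=\E_\kappa U$. Integration by parts gives
\[
q\Phi'(\kappa)=\kappa\,\E_\kappa(1-U^2)\le\kappa(1-\Phi'(\kappa)^2),
\]
and hence $\Phi'(\kappa)\le t$. The function $\kappa t+\frac q2\log(1-t^2)$ vanishes at $\kappa=0$ and has derivative $t$ with respect to $\kappa$. It therefore dominates $\Phi$, and
\[
\Phi(\kappa)-\kappa\le-qh(t),\qquad h(t)=\frac t{1+t}-\frac12\log(1-t^2).
\]

Take the largest $t\in[0,1/2]$ with $qh(t)\le\log n$, and put $\beta=2(1-t)$. Then $qh(t)=\beta\kappa/2+q\ell(\beta)$, and either $qh(t)=\log n$ or $\beta=1$. By \eqref{rand},
\[
\E F(\mu)+\log2\ge qh(t)-\frac\kappa2=\frac{(\beta-1)\log n+q\ell(\beta)}\beta\ge G(n,p)-\ell_1 .
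\]
So some sample of size $n$ satisfies
\begin{equation}\label{low}
F(\mu)\ge G(n,p)-\ell_1-\log2\ge G(n,p)-0.84 .
\end{equation}
For large $n$ we have $\beta=1$, and the same calculation gives $F(\mu)\ge p\ell_1-1$. When $p=1$, both conclusions hold with $\mu=\delta_0$.

\emph{Lower bound in (ii).} The bound is negative for $G\le8$, so let $G>8$. Put $j=\lceil n/G\rceil$ and $\epsilon=j/n$. Since $n\ge e^{2G}$, we have $1\le\epsilon G\le1.01$ and $n-2j\ge n/2$. Hence $G(n-2j,p)\ge G-\frac12\log2$, and \eqref{low} provides a sample $\sigma$ of size $n-2j$ with $F(\sigma)\ge G-1.2$. Take
\[
\mu=(1-2\epsilon)\sigma+\epsilon\delta_{(0,v_2)}+\epsilon\delta_{(v_1,0)},\qquad |v_1|,|v_2|\to\infty .
\]
In the limit, the ratio $K\mu_1K\mu_2/K\mu$ is at least $\epsilon^2K/K\sigma$ at the atoms of $\sigma$, and at least $\epsilon$ at the other two atoms. Therefore
\[
J\ge(1-2\epsilon)F(\sigma)+2\log\epsilon\ge G-2\log G-4 .
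\]
\hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{t2}}
(i) We show that $Kw\le e^{c_n}$ for every admissible $w$ with at most $n$ atoms. The upper bound then follows from \eqref{jen}. By translation it suffices to bound $Z=Kw(0)$.

Let $w$ have atoms $x_i$ with masses $w_i$. Put
\[
u_i=K(x_i)w_i/Z,\qquad a_{ij}=x_i\cdot x_j-(|x_i|^2+|x_j|^2)/4 .
\]
Lemma \ref{l1}(i) with $f=g=\sqrt K$ reads $Z^2\sum_{i,j}u_iu_je^{a_{ij}}\le Z$. The probabilities $\pi_{ij}=(u_i1_{\{i=j\}}+u_iu_j)/2$ satisfy $\sum\pi_{ij}a_{ij}=\frac12|\sum u_ix_i|^2\ge0$. By Jensen's inequality,
\[
\log Z\le-\log\sum_{i,j}u_iu_je^{a_{ij}}\le\sum_{i,j}\pi_{ij}\log\frac{\pi_{ij}}{u_iu_j}=\frac12\sum_i\varphi(u_i)-\log2,
\]
where $\varphi(u)=u(1+u)\log(1+1/u)$ and $\varphi(0)=0$. Now
\[
\varphi''(u)=2\int_u^{u+1}\frac{\dd t}t-\frac1u-\frac1{u+1}<0,
\]
since $1/t$ is convex. Hence $\log Z\le\frac n2\varphi(1/n)-\log2=c_n$.

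For equality, let $\mu$ be uniform on a centred regular simplex with $n$ vertices and $|x_i|^2=\frac{n-1}n\log(n+1)$. Then $K(x_i-x_j)=1/(n+1)$ for $i\ne j$. So $K\mu(x_i)=2/(n+1)$ and $F(\mu)=c_n$.

(ii) Let $w=\mu/K\mu$, $\nu=\mu_1\otimes\mu_2$ and $\delta=n^{-1/8}$. Put $A_j=\{K\mu_j>\delta\}$, $A=A_1\times A_2$ and $b=\mu(A)$. Since $\mu_1(A_1)+\mu_2(A_2)\le1+b$, we have $\nu(A)\le(1+b)^2/4$.

Off $A$ we have $K\nu\le\delta$. So the restriction $\nu'$ of $\nu$ to $A^c$ has $\En(\nu')\le\delta$, and Lemma \ref{l1}(ii) with the Cauchy-Schwarz inequality gives $\int K\nu'\dd w\le\sqrt{n\delta}$. Using $Kw\le e^{c_n}$ for the rest of $\nu$, we get
\[
\int K\nu\dd w\le(1+b)^2N,\qquad N=e^{c_n}/4+n^{7/16}.
\]
On $A$ we have $K\nu>\delta^2$, so $\int_AK\nu\dd w\le\delta^{-2}\En(\nu)\le n^{1/4}$. Apply Jensen's inequality on $A$ and $A^c$ separately, and use $(1-b)\log(1+b)\le b$. This gives
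\[
-\hat I\le b\log\frac{e^2n^{1/4}}b+(1-b)\log\frac N{1-b}\le\log(N+e^2n^{1/4})=\log\frac{\sqrt n}8+o(1).
\]

Conversely, let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$, and let $e_i$ be the coordinate vectors. Take the points $(\sqrt{\log n}\,e_i,0)$, $i\le n_1$, and $(0,\sqrt{\log n}\,e_i)$, $i\le n_2$. At every sample point $K\mu\le2/n$. At a point of the first kind, $K\mu_1\ge n_2n^{-3/2}$ and $K\mu_2\ge n_1/n$, and the second kind is symmetric. Thus
\[
-\hat I\ge\log\frac{n_1n_2}{2n^{3/2}}=\log\frac{\sqrt n}8+o(1).
\]
\hfill$\Box$

\bigskip
\noindent{\bf Proof of Lemma \ref{l2}}
Take $z=0$. For a quadratic form $Q(x,y)$, put
\[
L(Q)=p^{-1}\log\iint e^{-Q/2}\dd w(x)\dd w(y).
\]
We must bound $L(Q)$ for $Q=|x-y|^2+|y|^2$. Let $Q^*=|x-y|^2+|x|^2/3+|y|^2/2$. Parts (i) and (iii) of Lemma \ref{l1} give
\[
L(Q^*)\le\tfrac12\{\ell(2/3)+\ell(1)\}=\tfrac14\log\tfrac{12}5 .
\]
For small $t>0$, put $\beta_1=1-t/3$ and $\beta_2=2+t/2-1/\beta_1$. Then
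\[
Q_t=Q+t(Q-Q^*)=\beta_1|x-y/\beta_1|^2+\beta_2|y|^2 .
\]
Applying Lemma \ref{l1}(iii) first in $x$ and then in $y$, we get
\[
L(Q_t)\le\ell(\beta_1)+\ell(\beta_2)=2\ell_1+t/18+O(t^2).
\]
Since $(1+t)Q=Q_t+tQ^*$, H\"older's inequality yields
\[
(1+t)\{L(Q)-2\ell_1\}\le t\Big(\frac1{18}+\frac14\log\frac{12}5-\log\frac43\Big)+O(t^2).
\]
The number in parentheses is less than $-0.013$, and the remainder depends on $t$ only. Fixing a small $t$ proves the lemma.
\hfill$\Box$

\bigskip
\noindent{\bf Proof of Lemma \ref{l3}}
Let $\phi$ be the standard normal distribution on $\R^p$. The density of $N(\frac{\sqrt3}2x,\frac12I)$ with respect to $\phi$ is
\[
f_x(z)=2^{p/2}\exp\big\{\sqrt3\,x\cdot z-\tfrac34|x|^2-\tfrac12|z|^2\big\}.
\]
A Gaussian integral gives $\int f_xf_y\dd\phi=M(x,y)$. Put $f=\int f_x\dd\alpha(x)$ and $g=\int f_x\dd\alpha'(x)$. By Jensen's inequality, $0\le\int f\log f\dd\phi\le\log\int f^2\dd\phi\le d$, and the same holds for $g$.

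Let $B$ be a standard Brownian motion, and write $\|u\|^2=\E\int_0^1|u_t|^2\dd t$. We use two facts due to F\"ollmer (see Lehec, 2013).
\begin{description}
\item (a) For an adapted process $u$, the law of $B_1+\int_0^1u_t\dd t$ has relative entropy at most $\|u\|^2/2$ with respect to $\phi$.
\item (b) Let $b(t,z)=\nabla\log\E f(z+B_{1-t})$. If $\dd X_t=\dd B_t+u_t\dd t$ with $u_t=b(t,X_t)$ and $X_0=0$, then $X_1$ has law $f\phi$ and $\|u\|^2/2=\int f\log f\dd\phi$.
\end{description}
Our $f$ is a finite positive combination of translates of $e^{-|z|^2/2}$. So $b$ is Lipschitz in $z$, uniformly in $t$, and the equation has a strong solution. The same is true of $g$.

We thus obtain, from one Brownian motion, $X=B_1+\int u$ with law $f\phi$ and $Y=B_1+\int v$ with law $g\phi$, where $\|u\|^2,\|v\|^2\le2d$. In particular $\E|X-Y|^2\le8d$. Let $Z=2X-Y=B_1+\int(2u-v)$. Since $f$ is a probability density, $\E\log f(Z)$ is at most the relative entropy of the law of $Z$, which is at most $9d$ by (a).

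The function $\log f(z)+|z|^2/2$ is convex, and $X$ is the midpoint of $Y$ and $Z$. Hence
\[
\log f(Y)\ge2\log f(X)-\log f(Z)-|X-Y|^2 .
\]
All terms are integrable, because $\log f$ has quadratic growth. Therefore
\[
\log M(\alpha,\alpha')=\log\E f(Y)\ge\E\log f(Y)\ge0-9d-8d .
\]
\hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{t3}(i)}
\emph{Step 1: spheres.} Letting $n\to\infty$ in \eqref{rand} gives
\begin{equation}\label{dp}
D(\infty,p)\ge d_p=\max_{\kappa\ge0}\{\kappa/2-\Phi(\kappa)\}.
\end{equation}
Let $\chi(c)=\max_t\{ct+\frac12\log(1-t^2)\}$. The maximizer $t_c$ solves $t/(1-t^2)=c$, and the second derivative there is $-(1+t_c^2)/(1-t_c^2)^2$. The density of $U$ is $(1+o(1))\sqrt{p/2\pi}\,(1-u^2)^{(p-3)/2}$. By Laplace's method, uniformly for $c$ in compact subsets of $(0,\infty)$,
\begin{equation}\label{lap}
\Phi(cp)=p\chi(c)-\tfrac12\log(1-t_c^4)+o(1),\qquad\Phi'(cp)=t_c+o(1).
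\end{equation}
Since $\Phi$ is convex and $t_{2/3}=1/2$, the maximizer in \eqref{dp} is $(2/3+o(1))p$. Also $c/2-\chi(c)\le\ell_1$, with equality at $c=2/3$. Hence
\[
d_p=p\ell_1-\tfrac12\log\tfrac{16}{15}+o(1).
\]

\emph{Step 2: reduction to $\nu=\delta_0$.} Given $\mu$ and $\nu$, define the probabilities $\pi(x,y)=\mu(x)\nu(y)K(x-y)/K\nu(x)$. Let $\pi(y)$ be the second marginal and $\mu_y$ the conditional law of $x$ given $y$. Let $F_y$ be the value of $F$ at the translate of $\mu_y$ by $-y$. Adding $\sum_y\pi(y)\log\{\pi(y)/\nu(y)\}\ge0$ and using Jensen's inequality, we get
\begin{align*}
-\KL(\mu,\nu)-\sum_y\pi(y)F_y&\le\sum_{x,y}\pi(x,y)\log\frac{K\nu(x)\,\pi(y)K\mu_y(x)}{K\mu(x)\,\nu(y)K(x-y)}\\
&\le\log\sum_{x,y}\mu(x)\frac{\pi(y)K\mu_y(x)}{K\mu(x)}=0 .
\end{align*}
Thus $D(\infty,p)=\sup_\mu F(\mu)$.

\emph{Step 3: concentration in a shell.} For each large $p$, choose $\mu$ with $F(\mu)\ge D(\infty,p)-1/p\ge p\ell_1-1$. Put $w=\mu/K\mu$ and $z=K/(\Lambda K\mu)$. Then $\int\log z\dd\mu\ge-1$, and $\int z\dd\mu\le1$ by Lemma \ref{l1}(iii). It follows that $\int|\log z|\dd\mu\le3$. Lemma \ref{l1}(i) with $f=g=\sqrt K$ gives
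\[
M(z\mu,z\mu)\le\int z\dd\mu\le1 .
\]

Fix $0<\epsilon<1/8$. The set $\Omega=\{|\log z|\le3/\epsilon\}$ has $\mu(\Omega)\ge1-\epsilon$. Let $s_1$ be the least $s$ with $\mu(|x|^2\le s)\ge2\epsilon$, and let $s_2$ be the greatest $s$ with $\mu(|x|^2\ge s)\ge2\epsilon$. The shell $W=\{s_1\le|x|^2\le s_2\}$ has $\mu(W)\ge1-4\epsilon$.

Let $\alpha$ and $\alpha'$ be $\mu$ conditioned on $\Omega\cap\{|x|^2\le s_1\}$ and on $\Omega\cap\{|x|^2\ge s_2\}$. Both are at most $\mu/\epsilon$. With $e^{d/2}=e^{3/\epsilon}/\epsilon$, both are at most $e^{d/2}z\mu$, so Lemma \ref{l3} gives $M(\alpha,\alpha')\ge e^{-17d}$. On the other hand, for $x$ in the support of $\alpha'$,
\[
\int M(x,y)\dd\alpha(y)\le\frac{\Lambda K\mu(x)}{\epsilon K(x)}\,e^{-(s_2-s_1)/4}\le e^{d/2-(s_2-s_1)/4}.
\]
Therefore $s_2-s_1\le70d$, a bound that does not depend on $p$.

\emph{Step 4: the radius of the shell.} For $0<\beta\le2$, Lemma \ref{l1}(iii) gives
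\[
(1-5\epsilon)e^{-3/\epsilon}\Lambda\le\int_WK\dd w\le\exp\{p\ell(\beta)+(\beta-1)s_1/2+35d\}.
\]
Thus $(1-\beta)s_1/(2p)\le\ell(\beta)-\ell(1)+O(1/p)$. Let $p\to\infty$, and then let $\beta\to1$ from each side. We obtain $s_1/p\to-2\ell'(1)=2/3$, and so $\Phi'(s_1)\to1/2$ by \eqref{lap}.

\emph{Step 5: comparison with the sphere.} Let $\rho$ be uniform on the sphere $|x|^2=s_1$. Then
\[
K\rho(x)=\exp\{\Phi(\sqrt{s_1}|x|)-(|x|^2+s_1)/2\},\qquad\En(\rho)=e^{\Phi(s_1)-s_1}.
\]
Uniformly on $W$ we have $\sqrt{s_1}|x|-s_1=(|x|^2-s_1)/2+o(1)$. By convexity,
\[
\Phi(\sqrt{s_1}|x|)\ge\Phi(s_1)+(|x|^2-s_1)/4+o(1).
\]
Hence $(K\rho)^2\ge K\exp\{2\Phi(s_1)-3s_1/2+o(1)\}$ on $W$. By Lemma \ref{l1}(ii),
\[
\int_Wz\dd\mu=\frac1\Lambda\int_WK\dd w\le\frac{e^{s_1/2-\Phi(s_1)+o(1)}}\Lambda\le\frac{e^{d_p+o(1)}}\Lambda\longrightarrow\sqrt{\frac{15}{16}} .
\]
Finally, apply Jensen's inequality on $W$ and $W^c$ separately, using $\int_{W^c}z\dd\mu\le1$. With $h_2$ the binary entropy function,
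\[
\limsup_{p\to\infty}\{F(\mu)-p\ell_1\}=\limsup_{p\to\infty}\int\log z\dd\mu\le-\frac{1-4\epsilon}2\log\frac{16}{15}+h_2(4\epsilon).
\]
Letting $\epsilon\to0$ completes the proof.
\hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{t3}(ii) and Remark \ref{r2}}
\emph{Upper bound.} Let $\rho$ be a positive measure with $\En(\rho)=1$. Apply Lemma \ref{l1}(ii) and Jensen's inequality to each of the admissible measures $\mu/K\mu$ and $\mu/\psi^2$. This gives
\begin{equation}\label{dual}
\max\{H(\mu),\tilde H(\mu)\}\le-2\int\log K\rho\dd\mu .
\end{equation}
Let $\psi_j$ solve \eqref{sink} for $\mu_j$. The choices $\rho=\mu/\psi$ and $\rho=(\mu_1/\psi_1)\otimes(\mu_2/\psi_2)$ yield
\begin{equation}\label{sub}
H(\mu)\le\tilde H(\mu)\le\tilde H(\mu_1)+\tilde H(\mu_2).
\end{equation}
So $-\hat I\le\sum_j\{\tilde H(\mu_j)-H(\mu_j)\}$. It is therefore enough to prove, for every $p$ and every finitely supported $\mu$ on $\R^p$, that
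\begin{equation}\label{gap}
\tilde H(\mu)-H(\mu)\le p\ell_1-\log p+1+\log(2/\eta).
\end{equation}

Put $w=\mu/\psi^2$, $z=K\mu/(\Lambda\psi^2)$ and $\tau=\eta p$. Then $\tilde H-H=p\ell_1+\int\log z\dd\mu$. Let $A=\{z\ge e^{-\tau}\}$ and $\epsilon=\mu(A^c)$. On $A$ we have $\dd\mu\le\Lambda^{-1}e^\tau K\mu\dd w$, and everywhere $Kw\le\Lambda$. Lemma \ref{l2}, integrated over its last argument with respect to $\mu$, now gives
\[
\int z\dd\mu=\frac1\Lambda\int Kw\dd\mu\le\epsilon+\frac{e^\tau}{\Lambda^2}\int Kw\,K\mu\dd w\le\epsilon+e^{-\tau}.
\]
Let $c=\tau/2$. We have $\log(cz)\le cz$ on $A$, and $\log(cz)\le\log c-\tau\le-c$ off $A$. Thus
\[
\int\log(cz)\dd\mu\le c(\epsilon+e^{-\tau})-c\epsilon\le1,
\]
which is \eqref{gap}.

\emph{Lower bound.} By the proof of Theorem \ref{t1}, there is a sample $\sigma$ in $\R^{p_1}$ with $F(\sigma)\ge p_1\ell_1-1$. Let $\alpha_1=\delta_0$ and $\alpha_2=\cdots=\alpha_{p_1}=\sigma$, and let $\bar\alpha$ be their average. Since $K\bar\alpha\ge K/p_1$,
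\begin{equation}\label{conc}
\Delta_1=\frac1{p_1}\sum_aH(\alpha_a)-H(\bar\alpha)\ge\Big(1-\frac1{p_1}\Big)F(\sigma)-\log p_1\ge p_1\ell_1-\log p_1-\frac32 .
\end{equation}
Define $\alpha'_1,\ldots,\alpha'_{p_2}$, $\bar\alpha'$ and $\Delta_2$ in the same way on $\R^{p_2}$. Let $\mu$ be the average, over $a\le p_1$ and $b\le p_2$, of $\alpha_a\otimes\alpha'_b$ translated by $(bv_1,av_2)$. As $|v_1|,|v_2|\to\infty$, the components separate, and
\begin{align*}
H(\mu)&\to\log(p_1p_2)+\frac1{p_1}\sum_aH(\alpha_a)+\frac1{p_2}\sum_bH(\alpha'_b),\\
H(\mu_1)&\to\log p_2+H(\bar\alpha),\qquad H(\mu_2)\to\log p_1+H(\bar\alpha').
\end{align*}
So $-\hat I(\mu)\to\Delta_1+\Delta_2$, which proves the lower bound.

For Remark \ref{r2}, the lower bound is \eqref{conc}. For the upper bound, let $\bar\alpha=\sum_a\lambda_a\alpha_a$ be any mixture, and let $\psi$ solve \eqref{sink} for $\bar\alpha$. Applying \eqref{dual} to each $\alpha_a$ with $\rho=\bar\alpha/\psi$ gives $\sum_a\lambda_aH(\alpha_a)\le\tilde H(\bar\alpha)$. Now use \eqref{gap}.
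\hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{t4}}
Choose $t$ with $u=k_0(t)/k_0(0)\notin\{0,1\}$. Let $P=\frac13\delta_0+\frac23\delta_t$, and define $T_P$ as in Section 3.1. Then
\[
T_P(0)-T_P(t)=\frac{-3u(1-u)}{(1+2u)(2+u)}\ne0 .
\]
Let $\zeta=(\delta_0-\delta_t)\otimes(\delta_0-\delta_t)$ and $\mu^s=P\otimes P+s\zeta$. The marginals do not depend on $s$, and $\hat I(\mu^0)=0$. The derivative of $\hat I(\mu^s)$ at $s=0$ is
\[
\int\{\log KP(x)+\log KP(y)+T_P(x)T_P(y)\}\dd\zeta(x,y)=\{T_P(0)-T_P(t)\}^2>0 .
\]
For a small negative rational $s$, the measure $\mu^s$ is thus an empirical distribution with $\hat I=-c<0$. Since $\hat I$ is additive over products, it remains to take the product of $\min(p_1,p_2)$ copies and set the other coordinates to zero.
\hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{t5}}
Let $P$ be any of $P_1$, $P_2$ and $P_1\otimes P_2$. Let $X_1,\ldots,X_n$ be the corresponding observations, with laws $Q_i$ and empirical distribution $\mu$. They are independent and $n^{-1}\sum Q_i=P$, so
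\[
\zeta=\mu-P=n^{-1}\sum_i(\delta_{X_i}-Q_i).
\]
For a bounded function $a$ we have $\iint a\dd\zeta\dd\zeta=O_P(1/n)$. Indeed, the diagonal terms contribute $O(1/n)$, and the other terms are centred and uncorrelated for distinct unordered pairs. In particular, $\sup|K\zeta|^2\le\En(\zeta)=O_P(1/n)$.

On the compact support of $P$, both $KP$ and $K\mu$ are bounded below by a positive constant. Expanding the logarithm gives
\[
H(\mu)=H(P)-\int(\log KP+T_P)\dd\zeta+O_P(1/n).
\]
Since $T_{P_1\otimes P_2}=T_{P_1}T_{P_2}$, the three expansions combine to
\[
\hat I=\frac1n\sum_i\{T_{P_1}(X_i^{(1)})-1\}\{T_{P_2}(X_i^{(2)})-1\}+O_P(1/n).
\]

The ranking uses only the first variable. So the $X_i^{(2)}$ have law $P_2$ and are independent of the $X_i^{(1)}$. The summands are therefore independent, bounded and centred, and their average variance is $\sigma_1^2\sigma_2^2$. The function $T_{P_j}$ is positive and real analytic, and it vanishes at infinity. It cannot be constant on a set of positive Lebesgue measure, so $\sigma_j^2>0$. Lindeberg's theorem gives the result.
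\hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{t6}}
Nonnegativity is \eqref{sub}. If $\mu=\mu_1\otimes\mu_2$, then $\psi_1\psi_2$ solves \eqref{sink}, and $\tilde I=0$.

Conversely, let $\tilde I=0$. Then $\int\log(\psi_1\psi_2/\psi)^2\dd\mu=0$, while $\int(\psi_1\psi_2/\psi)^2\dd\mu\le1$ by Lemma \ref{l1}(ii). This forces $\psi=\psi_1\psi_2$ on the support of $\mu$. With $\rho=(\mu_1/\psi_1)\otimes(\mu_2/\psi_2)$, we get
\[
\En(\mu/\psi-\rho)=2-2\int(\psi_1\psi_2/\psi)\dd\mu=0 .
\]
The Gaussian kernel is strictly positive definite, so $\mu/\psi=\rho$. Multiplying by $\psi_1\psi_2$ gives $\mu=\mu_1\otimes\mu_2$.

Finally, \eqref{sub}, Jensen's inequality and Lemma \ref{l1}(iii) give
\[
0\le\tilde H(\mu)-H(\mu)\le\log\int K(\mu/\psi^2)\dd\mu\le p\ell_1 .
\]
The same bounds hold for $\mu_j$ with $p_j$ in place of $p$. Hence $|\tilde I-\hat I|\le p\ell_1$.
\hfill$\Box$

\section*{References}
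\begin{enumerate}
\item Ahmad, I.A. and Lin, P.E. (1976). A nonparametric estimation of the entropy for absolutely continuous distributions. {\em IEEE Transactions on Information Theory}, {\bf 22}, 372-375.
\item Aldaz, J.M. (2018). Kissing numbers and the centered maximal operator. arXiv:1811.10478.
\item Al-Saleh, M.F. and Al-Omari, A.I. (2002). Multistage ranked set sampling. {\em Journal of Statistical Planning and Inference}, {\bf 102}, 273-286.
\item Amini, M. and Mahdizadeh, M. (2015). Nonparametric estimation of the entropy using a ranked set sample. arXiv:1501.06117.
\item Bavaud, F. (2022). Similarity-reduced diversities: the effective entropy and the reduced entropy. {\em Journal of Classification}, {\bf 39}, 100-121.
\item Devroye, L. and Krzy\.zak, A. (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate. {\em Journal of Statistical Planning and Inference}, {\bf 23}, 71-82.
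\item Devroye, L. and Wagner, T.J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. {\em Annals of Statistics}, {\bf 8}, 231-239.
\item Eldan, R. and Lee, J.R. (2018). Regularization under diffusion and anticoncentration of the information content. {\em Duke Mathematical Journal}, {\bf 167}, 969-993.
\item Feydy, J., S\'ejourn\'e, T., Vialard, F.-X., Amari, S., Trouv\'e, A. and Peyr\'e, G. (2019). Interpolating between optimal transport and MMD using Sinkhorn divergences. {\em Proceedings of AISTATS 2019}.
\item Gallego-Posada, J., Vani, A., Schwarzer, M. and Lacoste-Julien, S. (2020). GAIT: a geometric approach to information theory. {\em Proceedings of AISTATS 2020}. arXiv:1906.08325.
\item Joe, H. (1989). Estimation of entropy and other functionals of a multivariate density. {\em Annals of the Institute of Statistical Mathematics}, {\bf 41}, 683-697.
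\item Lehec, J. (2013). Representation formula for the entropy and functional inequalities. {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, {\bf 49}, 885-899.
\item Leinster, T. and Cobbold, C.A. (2012). Measuring diversity: the importance of species similarity. {\em Ecology}, {\bf 93}, 477-489.
\item Leinster, T. and Meckes, M.W. (2016). Maximizing diversity in biology and beyond. {\em Entropy}, {\bf 18}, 88.
\item McIntyre, G.A. (1952). A method for unbiased selective sampling, using ranked sets. {\em Australian Journal of Agricultural Research}, {\bf 3}, 385-390.
\item Mensch, A., Blondel, M. and Peyr\'e, G. (2019). Geometric losses for distributional learning. {\em Proceedings of ICML 2019}. arXiv:1905.06005.
\item Miller, J.S. (2026). Similarity-sensitive entropy under representation change and inference. arXiv:2601.03064.
\item Moon, Y.-I., Rajagopalan, B. and Lall, U. (1995). Estimation of mutual information using kernel density estimators. {\em Physical Review E}, {\bf 52}, 2318-2321.
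\item Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. {\em Annals of Mathematical Statistics}, {\bf 35}, 876-879.
\end{enumerate}

\end{document}
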